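# Many Small Regrets — Optimal Private Federated Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regrets let a server learn a causal network from data that it may not see. Their known consistency guarantees are asymptotic, leave out the privacy noise, and need some dataset to grow without bound. We remove all three restrictions. We give a one-round, differentially private, regret-based method that is consistent whenever an explicit effective sample size diverges, and we prove that no protocol is consistent otherwise. For discrete data we determine the optimal error exponent, up to factors that depend only on the number of variables. A site with $n\ge4$ records, dependence strength $\gamma$ and privacy budget $\epsilon$ contributes

$$\min\{n^2\gamma^4,\ n\gamma^2,\ n^3\gamma^4\epsilon^2,\ n^2\gamma^2\epsilon^2,\ n\gamma\epsilon\},$$

and these contributions add up over sites, however much the sites interact. For weak dependencies and small budgets we also determine, up to a logarithm, how the cost grows with the number $m$ of variables. With separating sets of size $k$, privacy raises it from $\log m$ to $m^{k+2}$.

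## 1 INTRODUCTION

Data on a single causal system is often scattered over many holders. A disease may be recorded by a few large hospitals and by thousands of small practices, each with its own population and its own privacy rules. The causal network is common to all of them, but the strength and even the sign of an effect can differ. We ask when such a federation can learn its network, and how fast.

Mian et al. (2023) gave a first answer. Their method, PERI, seeks the network whose largest regret over the sites is smallest. Their main theorem says that this minimizer is consistent when all local sample sizes diverge, and for the BIC score they show that one diverging sample size is enough. The number of sites is fixed, every site is faithful, and the regrets are noiseless. No rate is given.

The obvious extensions fail when there are many small sites. Pooling creates dependencies that exist at no site and cancels effects of opposite sign. The largest regret is decided by the unluckiest dataset, and we show that it becomes inconsistent as sites are added.

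In this work we measure regret on held-out records, average it over sites, and take the worst case over the independence statements of a network. We call the method BARY.[^1] It improves on the theorem of Mian et al. in three ways.

1. We replace their sufficient condition by a necessary and sufficient one, privacy noise included. No dataset has to grow and no single site has to be faithful (Thm. 1).
2. We give matching finite-sample upper and lower bounds for arbitrary sample sizes, budgets and site-specific strengths. The lower bound covers fully interactive protocols (Thm. 2).
3. We determine the cost of privacy in high dimensions, for weak dependencies and small budgets (Thm. 6).

Sec. 2 reviews earlier results and Sec. 3 fixes the setting. Sec. 4 introduces the score and its guarantees, Sec. 5 the algorithm, and Sec. 6 the privacy results. Sec. 7 lists what remains open. All proofs are in the appendix.

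[^1]: After the barycentre, since the server takes a weighted mean of the sites' reports.

## 2 RELATED WORK

The closest results are those of Mian et al. (2023) and their extension to unknown interventions by Baldo and Assaad (2025). The latter lets all sample sizes diverge and needs one observational site. Both calibrate noise to the sensitivity of one regret value, and both prove consistency for the noiseless score. Fassy El Fehri et al. (2026) prove end-to-end privacy for a federated linear Gaussian method and assess its accuracy empirically. Without privacy, Wang et al. (2020) estimate several Gaussian DAGs jointly, and Guo et al. (2023) identify networks from many small environments whose mechanisms are drawn independently. We place no prior on the mechanisms. For a single dataset, Gao et al. (2025) connect optimal structure learning to independence testing, and Zhang et al. (2020) give bounds for privately learning undirected models.

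Our statistic descends from the conditional independence test of Canonne et al. (2018). They estimate squared dependence from four records per stratum, and they show by moment matching that strata with three records can be useless. The role of the number four in our results is their discovery. Their test is centralized and not private. We combine it with random-sign sketches (Alon et al., 1999), clipping and Laplace noise (Dwork et al., 2006; Canonne et al., 2019) and, for continuous data, binning (Neykov et al., 2021).

Cai et al. (2024) find related phase transitions in federated private testing. Their servers share one distribution and speak once, and their bounds match up to logarithms. Our lower bounds use the product structure of transcripts (Braverman et al., 2016; Joseph et al., 2019), a comparison of private output laws in the style of Karwa and Vadhan (2018), and an orthogonality argument familiar from local privacy (Ullman, 2018).

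## 3 PRELIMINARIES

### 3.1 Notation and Assumptions

There are $d$ sites and $m\ge2$ variables. Site $i$ holds $n_i$ i.i.d. records from a distribution $P_i$, independently of the other sites. Every $P_i$ is Markov to one DAG $G^*$, and the $P_i$ are otherwise unrelated. We write $G\sim H$ for Markov equivalence.

For $0\le k\le m-2$, let $\mathcal G_k$ be the set of DAGs in which every nonadjacent pair is d-separated by some set of at most $k$ variables. We assume $G^*\in\mathcal G_k$. This class contains all DAGs of in-degree at most $k$, and all DAGs if $k=m-2$.

A *query* $t=(u,v,S)$ consists of an unordered pair of variables and a set $S$ of at most $k$ other variables. There are $Q\le m^{k+2}$ queries. We call $t$ *separated* in $G$ if $S$ d-separates $u$ from $v$, and *connected* otherwise.

We consider two kinds of data. *Discrete* data take values in arbitrary countable alphabets. With $a,b,s$ ranging over the values of $u,v,S$, the *strength* of $t$ under $P$ is

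$$\kappa(t)=\|D\|_2,\qquad D(a,b,s)=P(a,b,s)P(s)-P(a,s)P(b,s).$$

Real-valued data are *smooth* if there are $\beta\in(0,1]$ and $M\ge1$ such that every marginal of every $P_i$ on at most $k+2$ variables has a density that is bounded by $M$ and $\beta$-Hölder with constant $M$. Gaussians whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$ are an example. Here the strength is $\sup|\Delta|$, where $\Delta$ is defined like $D$ with densities in place of probabilities.

In both cases the strength is zero exactly when $u$ and $v$ are independent given $S$. Site $i$ is *$\gamma_i$-faithful*, for $\gamma_i\in[0,1]$, if every query connected in $G^*$ has strength at least $\gamma_i$ under $P_i$.

**Problem Statement (Informal).** *Find out for which federations the equivalence class of $G^*$ can be learned privately, and with what error probability.*

### 3.2 Private Protocols

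A protocol is a finite exchange of randomized messages. A site's message depends on its own data and the transcript so far. The server's messages and its output $\widehat G$ depend on the transcript alone. In a *one-round* protocol the server may broadcast a random seed, and the sites then reply independently.

Given budgets $\epsilon_i\in(0,\infty]$, a protocol is *private* if replacing one record of site $i$ changes the probability of every set of transcripts by a factor of at most $e^{\epsilon_i}$. The server is thus not trusted.

### 3.3 Regret

For a score $L$ and local data $X^{(i)}$, Mian et al. (2023) define the regret of $G$ as $L(X^{(i)};G)-\min_HL(X^{(i)};H)$. We call a minimizer of the largest of these regrets over $i$ the *min-max estimator*. The best local model is fitted and evaluated on the same records, so even $G^*$ typically has positive expected regret. Adding sites does not remove this bias.

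## 4 FEDERATED CAUSAL DISCOVERY WITH HELD-OUT REGRETS

We let a site use some records to place a bet on the direction of a dependence, and fresh records to settle it. A network that asserts independence bets nothing. Its regret is the gain that it forgoes.

Consider discrete data and a query $t=(u,v,S)$. Given a target strength $\gamma_i>0$, a site with $n_i\ge4$ sets

$$h_i=\min\{\lfloor n_i/4\rfloor,\lfloor\gamma_i^{-2}\rfloor\},\qquad B_i=\lfloor n_i/(4h_i)\rfloor,\qquad \rho_i=h_i\gamma_i^2 .$$

All other sites stay silent. The site forms $B_i$ disjoint blocks, each made of $2h_i$ disjoint pairs of records. For each block it draws fresh independent fair signs $\sigma(a,b,s)$. For each pair $(x,x')$ in the block, with $s=x_S$, it computes

$$W=\tfrac14\,\mathbb 1\{x_S=x'_S\}\big[\sigma(x_u,x_v,s)+\sigma(x'_u,x'_v,s)-\sigma(x_u,x'_v,s)-\sigma(x'_u,x_v,s)\big]$$

and flips a $\pm1$ coin with mean $W$. Let $Y$ and $Y'$ be the sums of the first and the last $h_i$ coins. The regret of the block is

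$$\psi(Y)\,\psi(Y'),\qquad \psi(y)=\max\Big\{-1,\min\Big\{1,\frac{y}{4\sqrt{h_i}}\Big\}\Big\}.$$

The *held-out regret* $R_i(t)$ is the average over blocks. The site reports $\widetilde R_i(t)$, which is $R_i(t)$ plus independent Laplace noise of scale

$$\lambda_i=\frac{Q}{2B_i\sqrt{h_i}\,\epsilon_i}.\tag{1}$$

The server averages the reports,

$$F(t)=\frac1\Omega\sum_i\omega_i\frac{\widetilde R_i(t)}{\rho_i},\qquad \omega_i=\min\Big\{B_i\rho_i^2,\ \frac{\rho_i}{\lambda_i},\ \frac{\rho_i^2}{\lambda_i^2}\Big\},\qquad\Omega=\sum_i\omega_i .\tag{2}$$

**Problem Statement.** *Given thresholds $\tau_t$, find a DAG $G\in\mathcal G_k$ with the fewest edges such that $F(t)\le\tau_t$ for every query $t$ separated in $G$.*

Our guarantees hold both for a solution of this problem and for the direct construction in Sec. 5, where we also specify the thresholds. They are expressed through

$$J(n,\gamma,\epsilon)=\mathbb 1\{n\ge4\}\,\min\{n^2\gamma^4,\ n\gamma^2,\ n^3\gamma^4\epsilon^2,\ n^2\gamma^2\epsilon^2,\ n\gamma\epsilon\},\tag{3}$$

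with $J=0$ if $\gamma=0$.

### 4.1 Consistency

The *effective sample size* of a federation is

$$N=\sum_i\nu_i,\qquad \nu_i=J(n_i,1,\epsilon_i)=\mathbb 1\{n_i\ge4\}\min\{n_i,\ n_i\epsilon_i,\ n_i^2\epsilon_i^2\}.$$

Fix $m$ and $k$, and consider a sequence of federations in which $d$, $n_i$, $\epsilon_i$, $P_i$ and $G^*$ may all change. We call the sequence *collectively faithful* if there are constants $\alpha,\gamma>0$ such that, for every connected query, the sites at which it has strength at least $\gamma$ carry total weight $\sum\nu_i\ge\alpha N$. Different queries may be supported by different sites.

**Theorem 1.** *Consider collectively faithful sequences that are discrete, or smooth with fixed $\beta$ and $M$.*

*(a) If $N\to\infty$, then BARY satisfies $P(\widehat G\sim G^*)\to1$. It does not need to know $\alpha,\gamma,\beta$ or $M$.*

*(b) If the sample sizes and budgets are such that $N\not\to\infty$, then every sequence of private protocols is inconsistent on some such discrete sequence and on some such smooth sequence.*

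For finitely many fixed faithful distributions and fixed budgets, $\max_in_i\to\infty$ implies the hypothesis of (a). This is the regime of Mian et al. (2023). Part (a) also covers sites of bounded size, shrinking budgets, and federations in which every site lacks some edges.

### 4.2 Optimal Rates

We now fix all $n_i,\gamma_i,\epsilon_i$. Let $e^*$ be the infimum, over private protocols, of the worst-case probability that $\widehat G\not\sim G^*$. The worst case is over $G^*\in\mathcal G_k$ and discrete $\gamma_i$-faithful distributions $P_i$.

**Theorem 2.** *Let $\gamma_i\le 2^{-3k/2-4}$ for all $i$. There are a universal $c>0$ and a constant $C_k$ that depends only on $k$ such that*

$$\min\Big\{\frac14,\ m\exp\Big(-C_k\sum_iJ(n_i,\gamma_i,\epsilon_i)\Big)\Big\}\ \le\ e^*\ \le\ Q\exp\Big(-c\sum_iJ(n_i,\gamma_i,\epsilon_i/Q)\Big).$$

*BARY attains the upper bound, for all $\gamma_i\le1$ and all alphabets. The lower bound already holds for binary variables.*

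The two sums differ by a factor of at most $Q^2$, and they coincide when there is no privacy constraint. For equal sites the theorem reads as follows.

**Corollary 3.** *Let all sites have the same $n\ge4$, $0<\gamma\le2^{-3k/2-4}$ and $\epsilon$. Let $d^*$ be the least number of sites with which a private protocol achieves worst-case error $\delta\le1/4$. For fixed $m$,*

$$d^*\asymp\big\lceil\log(1/\delta)/J(n,\gamma,\epsilon)\big\rceil .$$

*For $\epsilon=\infty$ we have $d^*\asymp\lceil\log(m/\delta)/\min\{n^2\gamma^4,n\gamma^2\}\rceil$, with constants that depend only on $k$.*

The table shows which term of $J$ is active.

| | $n\epsilon^2\ge1$ | $n\epsilon^2\le1$ |
|---|---|---|
| $n\gamma^2\le1$ | $n^2\gamma^4$ | $n^3\gamma^4\epsilon^2$ |
| $n\gamma^2\ge1$ | $n\gamma\min\{\gamma,\epsilon\}$ | $\min\{n\gamma\epsilon,\ n^2\gamma^2\epsilon^2\}$ |

A sharper analysis of the min-max estimator could not have given these results, even without noise.

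**Proposition 4.** *Consider two binary variables and $d$ sites with $n$ records each from one common faithful distribution.*

*(a) If $n$ is fixed and $d\to\infty$, the min-max estimator is inconsistent for every score $L$.*

*(b) Let the variables be independent and fair, let $n\to\infty$, and let $d\ge n^{1+\xi}$ for a fixed $\xi>0$. With BIC, the min-max estimator is wrong with probability tending to one.*

## 5 PRACTICAL ALGORITHM

The server does not have to search over DAGs. It reads the equivalence class off $F$ with the usual constraint-based rules (Spirtes et al., 2000).

**Algorithm 1: BARY**

1. Every site that is not silent sends $\widetilde R_i(t)$ for all queries $t$.
2. The server computes $F$ by Eq. (2) and *accepts* $t$ if $F(t)\le\tau_t$.
3. It joins $u$ and $v$ if no query $(u,v,S)$ is accepted. Otherwise it stores one accepted set $S_{uv}$.
4. It marks an unshielded triple $u-c-v$ as a collider if $c\notin S_{uv}$.
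5. It returns the class with this skeleton and these colliders, or an arbitrary class if none exists.

The parameters are chosen as follows.

- For Thm. 2 we use the given $\gamma_i$ and $\tau_t=1/360$.
- For Thm. 1 with discrete data we set every target strength to $1$ and use $\tau_t=N^{-1/4}$.
- For Thm. 1 with smooth data the sites first round all values to a grid of width $w=N^{-1/(12k+12)}$. We set every target strength to $1$ and use $\tau_t=w^{3|S|+2}/\log(1/w)$.

Each site sends $Q$ numbers once. It needs one pass over its records per query, because signs are needed only for the cells that enter some $W$.

## 6 PRIVACY AND ITS PRICE

Held-out regrets have bounded sensitivity by construction. The following guarantee covers the whole transcript and assumes nothing about the data.

**Proposition 5.** *BARY is private with budgets $\epsilon_1,\dots,\epsilon_d$.*

Without privacy, the required number of sites grows only like $\log m$. With privacy, the budget is shared among $Q$ queries. When budgets are small it is better to split the sites into $Q$ groups and let each group spend its whole budget on one query. The next theorem shows that this variant is optimal among one-round protocols, and that interaction saves at most a factor of order $\log m$.

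**Theorem 6.** *For every $k$ there are $c,C>0$ with the following property. Let $m\ge2k+4$, $n\ge4$, $n\epsilon^2\le1$, $0<\gamma\le(mn)^{-C}$ and $\delta\le1/4$. Let $d^*$ be as in Cor. 3, and let $d_1^*$ be the same quantity for one-round protocols. Then*

$$c\,\frac{m^{k+2}\log(m/\delta)}{n^3\gamma^4\epsilon^2}\le d_1^*\le C\,\frac{m^{k+2}\log(m/\delta)}{n^3\gamma^4\epsilon^2},\qquad d^*\ge c\,\frac{m^{k+2}\log(1/\delta)}{n^3\gamma^4\epsilon^2}.$$

For $\delta\le1/m$ the bounds match in $m,n,\gamma,\epsilon$ and $\delta$ at once, over all interactive protocols.

## 7 DISCUSSION AND CONCLUSION

We have characterized when a heterogeneous federation can learn its causal network privately, and how much each site contributes. One round of noisy regrets attains the optimal exponent up to constants.

Several limits remain. Thm. 1 covers all discrete and all smooth data, but unlike the theorem of Mian et al. it does not take an arbitrary consistent score as a black box. The optimal rates concern discrete data and use the bounds $\gamma_i$ as inputs. Under privacy we determine the dependence on $m$ only in the range of Thm. 6. Its hard instances are dense members of $\mathcal G_k$, so sparse networks may be cheaper. Our lower bounds are for pure differential privacy. Finally, we have not optimized constants or run experiments.

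# Appendix

## A PROOFS AND FORMAL RESULTS

### A.1 Guarantees for BARY

**Lemma 7.** *If the accepted queries are exactly those separated in $G^*$, then Algorithm 1 and the problem in Sec. 4 both return the class of $G^*$.*

*Proof.* Two DAGs are equivalent if and only if they have the same skeleton and unshielded colliders (Verma and Pearl, 1990). In a member of $\mathcal G_k$, a pair is nonadjacent if and only if one of its queries is separated. The middle vertex of an unshielded triple is a collider if and only if it lies outside any given separator of the endpoints. This proves the claim for the algorithm.

In the optimization problem, $G^*$ is feasible. Every query separated in a feasible $G$ is separated in $G^*$, so the skeleton of $G$ contains that of $G^*$. A feasible $G$ with the fewest edges therefore has the same skeleton. Each nonadjacent pair has a separator common to both graphs, so the colliders agree as well. □

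**Lemma 8.** *Let $t$ have strength $\kappa$ at a site with parameters $h,\gamma,\rho$. Then $0\le \mathbb ER(t)\le h\kappa^2/64$, with equality on the right if $h=1$. If $\kappa\ge\gamma$, then $\mathbb ER(t)\ge\rho/180$.*

*Proof.* Given the signs of a block, its coins are i.i.d. with mean $\theta=\frac12\sum\sigma(a,b,s)D(a,b,s)$. This is a Rademacher sum, so $\mathbb E\theta^2=\kappa^2/4$ and $\mathbb E\theta^4\le3(\mathbb E\theta^2)^2$. With $g(\theta)=\mathbb E[\psi(Y)\mid\theta]$ we have $\mathbb ER(t)=\mathbb Eg(\theta)^2$.

The function $g$ is odd. If $Y_0$ is a sum of $h-1$ coins, then

$$g'(\theta)=\frac h2\,\mathbb E[\psi(Y_0+1)-\psi(Y_0-1)]\in[0,\sqrt h/4].$$

Hence $g(\theta)^2\le h\theta^2/16$, and $g(\theta)=\theta/4$ if $h=1$. This gives the first claim.

For $|\theta|\le h^{-1/2}$ we have $\mathbb EY_0^2\le2h$, so $|Y_0|\le3\sqrt h$ with probability at least $7/9$. On this event neither $Y_0+1$ nor $Y_0-1$ is clipped, so $g'(\theta)\ge\frac79\cdot\frac{\sqrt h}4\ge\frac{\sqrt h}6$. Since $g$ is monotone, $g(\theta)^2\ge\min\{1,h\theta^2\}/36$ for all $\theta$.

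Now let $\kappa\ge\gamma$, $Z=\theta^2/\mathbb E\theta^2$ and $y=\rho/4\le1/4$. Then $h\theta^2\ge yZ$. Since $\min\{1,x\}\ge x-x^2/4$,

$$\mathbb E\min\{1,h\theta^2\}\ge y-\tfrac34y^2\ge\tfrac{13}{16}y\ge\rho/5 .\qquad\square$$

**Lemma 9.** *The weights satisfy $J(n_i,\gamma_i,\epsilon_i/Q)/144\le\omega_i\le J(n_i,\gamma_i,\epsilon_i/Q)$. For $0<x\le2$, each of the events $F(t)-\mathbb EF(t)\ge x$ and $F(t)-\mathbb EF(t)\le-x$ has probability at most $e^{-\Omega x^2/8}$.*

*Proof.* We drop the index $i$. Put $H=\min\{n,\gamma^{-2}\}$, $\epsilon'=\epsilon/Q$ and $y=n\sqrt H\gamma^2\epsilon'$. Then

$$J(n,\gamma,\epsilon')=\min\{nH\gamma^4,\ y,\ y^2\}.$$

Indeed, the right side expands into the five terms of Eq. (3) and the term $n^{3/2}\gamma^2\epsilon'$. The latter is redundant, being the geometric mean of $n\gamma^2$ and $n^2\gamma^2\epsilon'^2$.

We have $H/8\le h\le H$ and $n/8\le Bh\le n/4$. Therefore $B\rho^2\in[nH\gamma^4/64,\ nH\gamma^4]$ and $\rho/\lambda=2Bh^{3/2}\gamma^2\epsilon'\in[y/12,\ y]$. The bounds on $\omega$ follow.

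Next let $|s|\le1/2$ and $r=s\omega/\rho$. The definition of $\omega$ gives $r^2/B\le s^2\omega$, $|r|\lambda\le1/2$ and $r^2\lambda^2\le s^2\omega$. The block regrets are independent and lie in $[-1,1]$. Hoeffding's lemma and the Laplace moment generating function give

$$\mathbb E e^{r(\widetilde R-\mathbb E\widetilde R)}\le\frac{e^{r^2/(2B)}}{1-r^2\lambda^2}\le e^{s^2\omega/2+4s^2\omega/3}\le e^{2s^2\omega}.$$

Multiply over sites and apply Chernoff's bound with $s=\pm x/4$. □

**Proof of the upper bound in Theorem 2.** By Lemma 8, $\mathbb EF(t)=0$ for separated queries and $\mathbb EF(t)\ge1/180$ for connected ones. By Lemma 9, each query is misclassified with probability at most $\exp(-\Omega/(8\cdot360^2))$, and $\Omega\ge\sum_iJ(n_i,\gamma_i,\epsilon_i/Q)/144$. A union bound and Lemma 7 finish the proof. □

**Proof of Theorem 1(a).** Here $h_i=\rho_i=1$. Let $\kappa_i(t)$ be the discrete strength at site $i$, computed after rounding if the data are smooth. Lemmas 8 and 9 give

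$$\mathbb EF(t)=\frac1{64\,\Omega}\sum_i\omega_i\kappa_i(t)^2,\qquad \frac{\nu_i}{144Q^2}\le\omega_i\le\nu_i .$$

In particular, the sites that support a connected query carry at least the fixed share $\alpha/(144Q^2)$ of $\Omega$.

We claim that, for large $N$, $\mathbb EF(t)\le\tau_t/2$ for separated queries and $\mathbb EF(t)\ge2\tau_t$ for connected ones. For discrete data the first mean is zero and the second is bounded below by a positive constant, while $\tau_t\to0$.

For smooth data let $j=|S|$. Hölder continuity and boundedness give, uniformly over grid cells and over points $z$ in a cell,

$$D(\text{cell})=w^{2j+2}\big(\Delta(z)+O(w^\beta)\big).$$

If $t$ is separated, then $\Delta\equiv0$ and so $\max|D|=O(w^{2j+2+\beta})$. Also $\sum|D|\le2\sum_sP(s)^2\le2Mw^j$. Thus $\kappa_i(t)^2=O(w^{3j+2+\beta})=o(\tau_t)$.

If $\sup|\Delta|\ge\gamma$, then Hölder continuity gives $|\Delta|\ge\gamma/2$ on a cube whose side depends only on $\gamma,\beta,M,k$. This cube contains at least a constant times $w^{-(j+2)}$ cells, and for small $w$ each has $|D|\ge\gamma w^{2j+2}/4$. Hence $\kappa_i(t)^2$ is at least a constant times $w^{3j+2}=\tau_t\log(1/w)$. This proves the claim.

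In both cases $\tau_t\ge N^{-1/4}$, where for smooth data we use $\log(1/w)\le1/w$. By Lemmas 7 and 9, the error probability is eventually at most $Q\exp(-\Omega N^{-1/2}/32)$. This tends to zero because $\Omega\ge N/(144Q^2)$. □

**Proof of Proposition 5.** Generate each coin by comparing $(1+W)/2$ with an independent uniform variable. Condition on these variables and on the signs, none of which depend on the data. Replacing one record changes at most one coin per query. This changes one coin sum by at most $2$, and hence $R_i(t)$ by at most $1/(2B_i\sqrt{h_i})$.

The vector of all $Q$ regrets therefore has $\ell_1$-sensitivity at most $Q/(2B_i\sqrt{h_i})$. With the scale in Eq. (1), the Laplace mechanism (Dwork et al., 2006) is $\epsilon_i$-private. Averaging over the conditioned variables preserves this. The other sites' messages do not depend on the data of site $i$. □

### A.2 Failure of the Min-Max Estimator

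**Proof of Proposition 4.** (a) Take the uniform distribution and any dependent distribution of full support. Under either one, with probability tending to one, each of the $4^n$ possible datasets occurs at some site. On this event the largest regret is the same function of $G$ under both distributions. So the estimator cannot be consistent for both.

(b) Let $\Lambda_i$ be $n$ times the empirical mutual information at site $i$. The regret of the empty graph is $(\Lambda_i-\frac12\log n)_+$, and that of a one-edge graph is at most $\frac12\log n$. The estimator thus errs as soon as some $\Lambda_i>\log n$.

Code the variables as $x,y\in\{\pm1\}$ and denote sample means by bars. Pinsker's inequality gives $\Lambda_i\ge\frac n2(\overline{xy}-\bar x\bar y)^2$. By the moderate deviation estimate for the binomial distribution,

$$P\big(\overline{xy}\ge\sqrt{(2+\xi)\log n/n}\big)=n^{-1-\xi/2+o(1)}.$$

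By Hoeffding's inequality, $P(|\bar x\bar y|>n^{-2/3})\le4e^{-n^{1/3}/2}$. Hence $P(\Lambda_i>\log n)\ge n^{-1-\xi/2+o(1)}$. Among $n^{1+\xi}$ independent sites, this event occurs with probability tending to one. □

### A.3 Tools for the Lower Bounds

From here on all variables take values in $\{\pm1\}$. Write $\mathrm{cov}_s$ for the covariance of $u$ and $v$ given $S=s$. Then $D(a,b,s)=ab\,P(s)^2\mathrm{cov}_s/4$, and so

$$\kappa(t)^2=\tfrac14\sum_sP(s)^4\,\mathrm{cov}_s^2 .\tag{4}$$

Given $\gamma$, we put $\theta=2^{3k/2+1}\gamma$. Since $\sum_sP(s)^4\ge2^{-3k}$, a query with $|\mathrm{cov}_s|\ge\theta$ for all $s$ has strength at least $\gamma$.

If an event has probability at least $3/4$ under $\mathbb P$ and at most $p\le1/4$ under $\mathbb P'$, then data processing gives

$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\tfrac34\log(1/p)-\log2\ge\tfrac14\log(1/p).\tag{5}$$

We will draw the $P_i$ at random, independently across sites. The datasets are then independent, each with a mixture law. A protocol with worst-case error at most $\delta$ has error at most $\delta$ under such mixtures.

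**Lemma 10.** *Let $\mathbb P$ and $\mathbb P'$ be the transcript laws of a private protocol when the datasets are independent with full-support laws $\mu_i$ and $\mu_i'$, respectively. There are $\epsilon_i$-private channels $K_i$, not depending on $\mu_1',\dots,\mu_d'$, such that*

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_i\mathrm{KL}(K_i\mu_i\|K_i\mu_i').$$

*For a one-round protocol the channels can be chosen independently of the $\mu_i$ as well.*

*Proof.* There are finitely many possible datasets, so each message kernel is dominated by its average over the sender's datasets. Group the resulting densities by sender. Given the data, the transcript $z$ then has density $\prod_iq_i(z\mid x^{(i)})$ with respect to a fixed measure.

Let $A_i(z)$ and $A_i'(z)$ be the averages of $q_i(z\mid\cdot)$ under $\mu_i$ and $\mu_i'$. Then $\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_i\mathbb E_{\mathbb P}\log(A_i/A_i')$.

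Let $K_i$ map $x^{(i)}$ to the transcript obtained when every other site $j$ draws its data from $\mu_j$. This is a mixture of $\epsilon_i$-private channels, hence $\epsilon_i$-private. We have $K_i\mu_i=\mathbb P$, and its density ratio to $K_i\mu_i'$ is $A_i/A_i'$. This proves the identity.

For one round, let $K_i$ output the seed and the message of site $i$, and use independence given the seed. □

For an $\epsilon$-private channel and a fixed output, we write $q(x)$ for the output density as a function of the dataset. For almost every output, $q(x)\le e^\epsilon q(x')$ whenever $x$ and $x'$ differ in one record.

**Lemma 11.** *If the $n$ records are independent and $n\epsilon^2\le1$, then $\operatorname{Var}q\le n\epsilon^2(\mathbb Eq)^2$.*

*Proof.* Values $q,q'$ at neighbouring datasets satisfy $|q-q'|\le\tanh(\epsilon/2)(q+q')$, so $(q-q')^2\le\epsilon^2(q^2+q'^2)/2$. The Efron–Stein inequality gives $\operatorname{Var}q\le\frac{n\epsilon^2}2\big(\operatorname{Var}q+(\mathbb Eq)^2\big)$. Now rearrange. □

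**Lemma 12.** *For every $n$ and $0\le\theta\le1/8$ there are two finitely supported priors on full-support laws of a pair $(x,y)$ with the following properties. Under the first, $x$ and $y$ are always independent. Under the second, always $|\mathrm{cov}(x,y)|\ge\theta$. The induced laws $\mu,\mu'$ of $n$ records satisfy $\mathrm{KL}(K\mu\|K\mu')\le2J(n,\theta,\epsilon)$ for every $\epsilon$-private channel $K$.*

*Proof.* **At most three records.** Following Canonne et al. (2018), we match three moments. Consider the laws

$$\tfrac14\big(1+\tfrac12x\cos\varphi+\tfrac12y\sin\varphi\big).$$

For the four multiples $\varphi$ of $\pi/2$ the variables are independent. For the four odd multiples of $\pi/4$ the covariance is $\pm1/8$. The probability of a dataset is a trigonometric polynomial in $\varphi$ of degree at most three. Its average over any four equally spaced angles is its constant term. With uniform priors on the two sets of angles we thus get $\mu=\mu'$.

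**At least four records.** The first prior is the point mass at the uniform law. The second picks one of the two laws $(1\pm\theta xy)/4$ with equal probability. Put $Y=\sum_rx_ry_r$ and $\bar\theta=\operatorname{artanh}\theta\in[\theta,1.01\theta]$. Then

$$\ell:=\frac{d\mu'}{d\mu}=(1-\theta^2)^{n/2}\cosh(\bar\theta Y).$$

We verify the five terms of $J$ in turn.

*The terms $n\theta^2$ and $n^2\theta^4$.* We have $-\log(1-\theta^2)\le\theta^2+\theta^4$. Together with $\cosh\ge1$ this gives $\mathrm{KL}(\mu\|\mu')\le n\theta^2$. Using instead $\log\cosh z\ge z^2/2-z^4/12$, $\mathbb E_\mu Y^2=n$ and $\mathbb E_\mu Y^4\le3n^2$, we get

$$\mathrm{KL}(\mu\|\mu')\le n\theta^4/2+n^2\bar\theta^4/4\le n^2\theta^4 .$$

Both bounds pass through $K$ by data processing.

*The term $n\theta\epsilon$.* Each law in the second prior is at total variation distance $\theta/2$ from the uniform law. So $\mu$ and $\mu'$ can be coupled to differ in $n\theta/2$ records on average. Datasets that differ in $j$ records give outputs with divergence at most $j\epsilon$. Joint convexity of the divergence gives $\mathrm{KL}(K\mu\|K\mu')\le n\theta\epsilon/2$.

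If $n\epsilon^2\ge1$, the two remaining terms are at least as large as the first two, and we are done. So assume $n\epsilon^2<1$, whence $\epsilon<1/2$. We use the following consequence of Hoeffding's lemma: if a log-likelihood ratio is at most $z$ in absolute value, then the divergence is at most $z^2/2$.

*The term $n^2\theta^2\epsilon^2$.* Fix the sign and switch the records from the uniform law to the dependent law one at a time. After the other records are integrated out, $q$ varies by a factor of at most $e^\epsilon$ as a function of the current record. Each switch therefore changes the mean of $q$ by a factor of at most $1+(e^\epsilon-1)\theta/2\le e^{\theta\epsilon}$ in either direction. Averaging over the sign gives $|\log(\mathbb E_{\mu'}q/\mathbb E_\mu q)|\le n\theta\epsilon$. The divergence is thus at most $n^2\theta^2\epsilon^2/2$.

*The term $n^3\theta^4\epsilon^2$.* If $n\theta^2\ge1/2$, the previous bound suffices. Otherwise

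$$\operatorname{Var}_\mu\ell=\tfrac12\big[(1+\theta^2)^n+(1-\theta^2)^n\big]-1\le\cosh(n\theta^2)-1\le n^2\theta^4 .$$

By Cauchy–Schwarz and Lemma 11,

$$\Big|\frac{\mathbb E_{\mu'}q}{\mathbb E_\mu q}-1\Big|=\frac{|\operatorname{Cov}_\mu(q,\ell)|}{\mathbb E_\mu q}\le n^{3/2}\theta^2\epsilon\le\frac12 .$$

The log-likelihood ratio is then at most $2n^{3/2}\theta^2\epsilon$ in absolute value, and the divergence is at most $2n^3\theta^4\epsilon^2$. □

### A.4 Optimality of the Exponent

**Proof of the lower bound in Theorem 2.** Let $G_0$ consist of $r=\lfloor m/2\rfloor$ disjoint edges, and let $G_j$ be $G_0$ without its $j$-th edge. These graphs lie in $\mathcal G_k$ and are pairwise inequivalent. Their connected queries are exactly those whose pair is an edge.

At site $i$ the $r$ pairs are independent, and a leftover variable is fair. The law of each pair is drawn independently from a prior of Lemma 12 with parameters $n_i$ and $\theta_i=2^{3k/2+1}\gamma_i\le1/8$. We use the second prior if the edge is present and the first otherwise. By Eq. (4), site $i$ is always $\gamma_i$-faithful.

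Let $\mathbb P_j$ be the transcript law under $G_j$. The data of all variables outside pair $j$ have the same law under $G_0$ and $G_j$ and are independent of that pair. We may therefore absorb them into the channel. Lemmas 10 and 12 give

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le2\sum_iJ(n_i,\theta_i,\epsilon_i)\le2^{6k+5}\sum_iJ(n_i,\gamma_i,\epsilon_i).$$

Suppose the protocol has error at most $\delta\le1/4$ on all these instances. The events $\{\widehat G\sim G_j\}$ with $j\ge1$ are disjoint and have total $\mathbb P_0$-probability at most $\delta$. One of them has $\mathbb P_0$-probability at most $\delta/r$, and its $\mathbb P_j$-probability is at least $3/4$. By Eq. (5) and $m/\delta\le(r/\delta)^2$,

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge\tfrac14\log(r/\delta)\ge\tfrac18\log(m/\delta).$$

This proves the bound with $C_k=2^{6k+8}$. □

Cor. 3 follows by solving the two bounds for $d$, using $J(n,\gamma,\epsilon/Q)\ge J(n,\gamma,\epsilon)/Q^2$ and $\log Q\le(k+2)\log m$.

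**Proof of Theorem 1(b).** Pass to a subsequence on which $N$ is bounded, and take all $\gamma_i=2^{-3k/2-4}$. Since $J$ is nondecreasing in $\gamma$, we have $\sum_iJ(n_i,\gamma_i,\epsilon_i)\le N$. The preceding proof gives instances on which the error stays bounded away from zero. They are collectively faithful with $\alpha=1$.

For smooth data, add to every bit independent noise with a fixed smooth density supported in $[-1/2,1/2]$. The resulting laws are smooth and Markov to the same graphs, and their connected queries have strengths bounded below. The sites can add this noise themselves. A consistent private protocol for these instances would therefore give one for the binary instances. □

### A.5 Dependence on the Number of Variables

**Proof of Theorem 6.** In the stated range, $J(n,\gamma,\epsilon)=n^3\gamma^4\epsilon^2\le1$.

For the upper bound, assign $\lfloor d/Q\rfloor$ sites to each query. Each site reports only that query, with $Q$ replaced by $1$ in Eq. (1). The proofs of Prop. 5 and Thm. 2 show that the protocol is private and errs with probability at most $Q\exp(-c\lfloor d/Q\rfloor J)$. This is at most $\delta$ for the stated number of sites.

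For the lower bounds we hide a single independence among order $m^{k+2}$ candidates. Densities are taken with respect to the uniform law, $\chi_T(x)=\prod_{j\in T}x_j$, and constants in $O(\cdot)$ depend only on $k$. Let $\eta=(mn)^{-C_0}$, with $C_0$ sufficiently large in terms of $k$. Choose $C$ so large that $\theta=2^{3k/2+1}\gamma\le\eta^3$.

*Step 1: the instances.* Split the variables into sets $V_1$ and $V_2$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Call a query $(u,v,S)$ *critical* if $u,v\in V_1$, $S\subseteq V_2$ and $|S|=k$. We identify it with the set $U=\{u,v\}\cup S$. The family $\mathcal U$ of critical sets has size between $c_km^{k+2}$ and $m^{k+2}$, for some $c_k>0$.

On $k+2$ bits consider the template density

$$\Big(1+\eta\sum_{j<l}s_js_l\Big)\Big(1+\eta\, a\sum_js_j\Big)\Big(1+\eta\, b\sum_js_j\Big).\tag{6}$$

Under it, $a$ and $b$ are independent given $s=(s_1,\dots,s_k)$. It is symmetric in $a,b$ and symmetric in the $s_j$.

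If $|T\cap V_1|\le2$ and $|T\cap V_2|\le k$, let $c_T$ be the coefficient, in the multilinear expansion of Eq. (6), of a monomial with $|T\cap V_1|$ of the bits $a,b$ and $|T\cap V_2|$ of the $s_j$. For every other $T$, let $c_T=\eta$ if $|T|=2$ and $c_T=0$ otherwise. For $\sigma\in\{\pm1\}^{\mathcal U}$ define

$$p_\sigma=\sum_Tc_T\chi_T+\theta\sum_{U\in\mathcal U}\sigma_U\chi_U,\qquad p_{\sigma,U}=p_\sigma-\theta\sigma_U\chi_U .$$

All these functions have mean one and lie within $\zeta=O(m^{k+2}\eta)$ of $1$. They are therefore densities.

*Step 2: their strengths.* The marginal of $p_\sigma$ on a critical set $U$ is the template plus $\theta\sigma_U\chi_U$. The added term leaves all proper marginals unchanged, so $|\mathrm{cov}_s|=\theta2^{-k}/P(s)$. By Eq. (4) and $\sum_sP(s)^2\ge2^{-k}$, the query $U$ has strength at least $\gamma$. The same holds under $p_{\sigma,U'}$ for $U'\ne U$. Under $p_{\sigma,U}$ the query $U$ is an exact independence.

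Now take a query $(u,v,S)$ that is not critical, and any of the densities above, with Fourier coefficients $\hat c_T$. For $A\subseteq\{u,v\}$ put $E_A=\sum_{T\subseteq S}\hat c_{A\cup T}\chi_T(s)$. Then

$$\mathrm{cov}_s=(E_\emptyset E_{uv}-E_uE_v)/E_\emptyset^2,\qquad E_\emptyset=1+O(\eta).$$

Expanding Eq. (6) shows that $\hat c_T=\eta+O(\eta^2)$ for pairs $T$ that meet $V_2$, and $\hat c_T=O(\eta^2)$ for all other nonempty $T$. So if $\{u,v\}$ meets $V_2$, then $\mathrm{cov}_s=\eta+O(\eta^2)$.

Otherwise $u,v\in V_1$ and $j=|S\cap V_2|<k$. Let $\Sigma$ be the sum of the coordinates of $s$ in $V_2$. The part of Eq. (6) that contains $ab$ is $ab\,\eta^2(\sum_ls_l)^2+O(\eta^3)$. Sets with three or more elements in $V_1$ have coefficient zero, and $\theta\le\eta^3$. Hence

$$E_{uv}=\eta^2(k-j+\Sigma^2)+O(\eta^3),\qquad E_u,\ E_v=\eta\Sigma+O(\eta^2),$$

and so $\mathrm{cov}_s=(k-j)\eta^2+O(\eta^3)$. In both cases $\mathrm{cov}_s\ge\eta^2/2\ge\theta$ for all $s$, and the strength is at least $\gamma$.

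Let $G_0$ be a complete DAG. For a critical $U=\{u,v\}\cup S$, order the variables as $S$, then $u$, then $v$, then the rest. Let $G_U$ be the complete DAG in this order with the edge $u\to v$ removed. These graphs lie in $\mathcal G_k$. Every $p_\sigma$ is Markov and $\gamma$-faithful to $G_0$, and every $p_{\sigma,U}$ is Markov and $\gamma$-faithful to $G_U$. In particular $U$ is the only query separated in $G_U$, so the graphs are pairwise inequivalent.

*Step 3: near-orthogonality.* Each site draws its own uniform $\sigma$. Let $\mu=\mathbb E_\sigma p_\sigma^{\otimes n}$ and $\mu_U=\mathbb E_\sigma p_{\sigma,U}^{\otimes n}$ be the resulting densities of its dataset. For large $C_0$ we have $n\zeta\le1/4$ and $n\theta\le1/2$. Any product of at most $n$ values of our one-record densities then lies within $2n\zeta$ of $1$. In particular $\mu,\mu_U\ge1/2$.

Since $p_{\sigma,U}$ does not involve $\sigma_U$, averaging over that sign gives

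$$f_U:=\mu-\mu_U=\sum_{\substack{\emptyset\ne I\subseteq[n]\\|I|\text{ even}}}\theta^{|I|}\prod_{r\in I}\chi_U(x_r)\ \mathbb E_\sigma\prod_{r\notin I}p_{\sigma,U}(x_r).$$

Thus $f_U=\theta^2(g_U+e_U)$, where

$$g_U=\sum_{r<r'}\chi_U(x_r)\chi_U(x_{r'}),\qquad\|e_U\|_\infty\le n^3\zeta+3n^4\theta^2\le|\mathcal U|^{-1/2}.$$

The last inequality again holds for large $C_0$. Under the uniform law the $g_U$ are orthogonal, each with squared norm $\binom n2$. By the inequalities of Bessel and Cauchy–Schwarz, every function $\phi$ satisfies

$$\sum_U\langle\phi,f_U\rangle^2\le2\theta^4\Big(\binom n2+1\Big)\|\phi\|_2^2\le n^2\theta^4\|\phi\|_2^2 .\tag{7}$$

Let $K$ be an $\epsilon$-private channel with output density $q$. We bound the divergence by the $\chi^2$-divergence and use $\mu,\mu_U\ge1/2$. As $f_U$ has mean zero, we may apply Eq. (7) to $\phi=q-\mathbb Eq$. With expectations under the uniform law and integrals over outputs, Lemma 11 gives

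$$\sum_U\mathrm{KL}(K\mu\|K\mu_U)\le\int\frac{2\sum_U\langle q,f_U\rangle^2}{\mathbb Eq}\le2n^2\theta^4\int\frac{\operatorname{Var}q}{\mathbb Eq}\le2n^3\theta^4\epsilon^2 .\tag{8}$$

The same argument gives the same bound for $\sum_U\mathrm{KL}(K\mu_U\|K\mu)$.

*Step 4: conclusion.* Take a private protocol on $d$ sites with worst-case error at most $\delta$. Let $\mathbb P_0$ and $\mathbb P_U$ be its transcript laws under $G_0$ and $G_U$. When Lemma 10 is applied to $\mathrm{KL}(\mathbb P_0\|\mathbb P_U)$, the channels do not depend on $U$. Applying Eq. (5) to the event $\{\widehat G\sim G_0\}$ and then Eq. (8) gives

$$\frac{|\mathcal U|}4\log\frac1\delta\le\sum_U\mathrm{KL}(\mathbb P_0\|\mathbb P_U)\le2d\,n^3\theta^4\epsilon^2 .$$

This is the lower bound on $d^*$.

For a one-round protocol the channels depend on none of the data laws. We may therefore use the reverse direction, which gives $\sum_U\mathrm{KL}(\mathbb P_U\|\mathbb P_0)\le2d\,n^3\theta^4\epsilon^2$. The probabilities $\pi_U=\mathbb P_0(\widehat G\sim G_U)$ sum to at most $\delta$. By Eq. (5) and Jensen's inequality,

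$$\sum_U\mathrm{KL}(\mathbb P_U\|\mathbb P_0)\ge\frac14\sum_U\log\frac1{\pi_U}\ge\frac{|\mathcal U|}4\log\frac{|\mathcal U|}\delta .$$

Finally, $|\mathcal U|\ge m/5$ and $\delta\le1/4$ give $\log(|\mathcal U|/\delta)\ge\frac13\log(m/\delta)$. This proves the lower bound on $d_1^*$. □
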